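# Edge Connectivity Determines the Random-Pattern Capacity of Signed Kuramoto Networks up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many prescribed patterns of synchrony can one oscillator network hold? We study this question for Kuramoto oscillators on an arbitrary connected graph, with symmetric weights of either sign and independent, uniformly random target phases. Every target must be an exact, linearly stable phase-locked state. Let $n$ be the number of oscillators and $\lambda$ the edge connectivity of the graph. For large $n$, we prove that $\lfloor\lambda/(\log n)^C\rfloor$ patterns can be stored with high probability, for any natural frequencies, where $C$ is an absolute constant. More than $\lambda$ patterns almost surely cannot be stored. No regularity or expansion is assumed. Some logarithmic loss is unavoidable: certain graphs with $\lambda$ of order $\log n$ fail, with high probability, to store even two random patterns.

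## Introduction

Oscillator networks carry information in the phase relations among their units. A network that serves as a memory, or that has several operating modes, must support many such relations with one set of couplings. We consider a connected simple graph $G=(V,E)$ with $n$ nodes and the dynamics

$$
\dot\theta_i=\omega_i+\sum_{j:\,ij\in E}a_{ij}\sin(\theta_j-\theta_i). \tag{1}
$$

The weights $a_{ij}=a_{ji}$ are real and may be cooperative, competitive or zero. Passing to a rotating frame, we always take $\sum_i\omega_i=0$.

Menara, Baggio, Bassett and Pasqualetti [1] associate with a phase-locked state $\theta$ the *functional pattern* $[\cos(\theta_i-\theta_j)]$. They show that assigning several patterns as equilibria is a linear problem in the weights. This does not ensure stability, and in their seven-oscillator example one of the two assigned patterns is unstable. With memory systems in mind, they ask which network structures admit multiple prescribed patterns.

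For $p$ patterns there are two difficulties. First, $p(n-1)$ equations must hold exactly, using only the edges of $G$. Second, a single pattern can be stabilized by giving each weight the sign of $\cos(\theta_i-\theta_j)$, but among many random patterns a typical edge has the wrong sign for about half of them. Stability must therefore be a collective effect. We show that, for random patterns and up to a power of $\log n$, a small cut is the only obstruction.

Most earlier work on oscillator memories concerns special architectures; see [7] for a survey. Hebbian rules for phase patterns go back to Noest [2]. Exact retrieval states of Hebbian Kuramoto networks are typically unstable, which Nishikawa, Lai and Hoppensteadt [3] remedy for binary patterns by adding a second harmonic. Pseudoinverse rules [4] store patterns exactly but use all-to-all coupling, and their complex version [5] also uses tunable phase lags. Honeycomb networks have exponentially many stable states [6], but the topology dictates the phases of those states.

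The closest results on general graphs are those of Komlós and Paturi [8] and Löwe and Vermet [9]. They treat binary Hopfield networks under spectral hypotheses. There, storing a pattern amounts to sign inequalities, with neither exact balance equations nor a Jacobian to control. We know of no earlier capacity theorem for (1) on arbitrary graphs.

## Analytical results

### Capacity of an arbitrary network

Let $\theta^1,\dots,\theta^p$ be phase configurations. For an edge $e$ oriented from $i$ to $j$, put $\varphi_e^\mu=\theta_i^\mu-\theta_j^\mu$. Let $b_e$ be the vector with entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Define the *torque* and the *stiffness matrix* of pattern $\mu$ by

$$
\tau^\mu(a)=\sum_e a_e\sin\varphi_e^\mu\; b_e,\qquad 
H^\mu(a)=\sum_e a_e\cos\varphi_e^\mu\; b_eb_e^{\mathsf T}. \tag{2}
$$

Neither depends on the orientation. The state $\theta^\mu$ is phase-locked exactly when $\tau^\mu(a)=\omega$, and its Jacobian is $-H^\mu(a)$. We say that $(a,\omega)$ **stores** the patterns if, for every $\mu$,

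$$
\tau^\mu(a)=\omega\quad\text{and}\quad v^{\mathsf T}H^\mu(a)v>0\ \text{ for all nonconstant }v. \tag{3}
$$

Stored patterns are locally exponentially stable modulo a common rotation.

By *random patterns* we mean that all phases $\theta_i^\mu$ are independent and uniform on the circle. The **capacity** $\operatorname{cap}(G)$ is the largest $p$ for which, with probability at least $1/2$, some pair $(a,\omega)$ stores $p$ random patterns. The edge connectivity $\lambda$ is the least number of edges whose removal disconnects $G$.

**Theorem 1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $G$ be a connected simple graph with $n\ge n_0$ nodes and edge connectivity $\lambda$, and take $p$ random patterns.*

*(i) If $p\le\lambda/(\log n)^C$, then with probability at least $1-1/n$ the following holds: for every $\omega$ there are weights $a\in\mathbb R^E$ such that $(a,\omega)$ stores the patterns.*

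*(ii) If $p>\lambda$, then almost surely no pair $(a,\omega)$ stores the patterns.*

*In particular,*
$$
\left\lfloor \frac{\lambda}{(\log n)^C}\right\rfloor\le\operatorname{cap}(G)\le\lambda .
$$

Part (i) is the main result, and it includes identical oscillators. Part (ii) is elementary.

*Proof of (ii).* Let $S\subset V$ be a set with exactly $\lambda$ edges leaving it, and orient these edges away from $S$. Summing (3) over $S$ shows that $\sum_{e\in\partial S}a_e\sin\varphi^\mu_e$ does not depend on $\mu$.

The $\lambda+1$ functions $1$ and $\sin\varphi_e$, $e\in\partial S$, are orthogonal on the torus, hence linearly independent. The determinant of their values at $\lambda+1$ points is therefore a nonzero trigonometric polynomial, which vanishes with probability zero. So almost surely every weight on the cut must be zero. The indicator of $S$ then lies in the kernel of $H^\mu(a)$, contradicting (3). ∎

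### A logarithmic loss cannot be avoided

The factor $(\log n)^C$ cannot be replaced by anything of smaller order than $\log n$.

**Theorem 2.** *For every integer $\lambda\ge1$ there is a graph with edge connectivity $\lambda$ and $n$ nodes, where $\lambda\ge(\log n)/32$, with the following property. The probability that some pair $(a,\omega)$ stores two random patterns tends to zero as $\lambda\to\infty$.*

The graph is a long chain of complete bipartite blocks. With high probability, the two patterns have opposite cosine signs throughout some block, and no weights can stabilize both (see Methods).

### Assembling a network from programmable modules

We prove Theorem 1(i) by repeatedly merging groups of oscillators. A *system* consists of disjoint nonempty subsets of $V$, called *modules*, and some edges of $G$ joining distinct modules, called *links*.

For weights on the links, define $\tau^\mu$ and $H^\mu$ by (2), with $b_e$ now the incidence vector on the set of modules. The phase differences $\varphi_e^\mu$ remain those of the actual endpoints. Thus each module is treated as a rigid body. The system is **programmable** if:

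- **(P1)** any $p$ zero-sum vectors can be obtained simultaneously as $\tau^1(a),\dots,\tau^p(a)$;
- **(P2)** some $a$ satisfies $\tau^\mu(a)=0$ and $v^{\mathsf T}H^\mu(a)v>0$ for every $\mu$ and every nonconstant $v$.

A set $U\subseteq V$ is programmable if its single nodes, with all edges inside $U$, form a programmable system. A single node is trivially programmable.

**Lemma 3.** *If a system and each of its modules are programmable, then so is the union of its modules.*

*Proof.* Given zero-sum target torques on the union, use the links to match their sums over each module. The remainder sums to zero on each module, so internal edges can supply it. This proves (P1).

Next take link weights satisfying (P2). Their torques sum to zero on each module, so we can cancel them with internal edges. Call the combined weights $a'$. Let $a^\circ$ be the sum of the internal weights given by (P2) for the individual modules.

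Each $H^\mu(a^\circ)$ is positive semidefinite, and its kernel consists of the vectors that are constant on every module. On this kernel the form $H^\mu(a')$ is the stiffness form of the system, so it is positive except on constants. Hence $Ka^\circ+a'$ satisfies (P2) for large $K$. ∎

This scaling argument is familiar from prestress stability in rigidity theory [10]. The substance of the proof is that a further merger is always available.

**Proposition 4.** *Assume the hypotheses of Theorem 1(i), and fix a partition of $V$ into at least two sets. Using only $G$, $p$ and the partition, one can select at least two of the sets, and links between them, so that the resulting system is programmable with probability at least $1-n^{-2}$.*

*Proof of Theorem 1(i).* Start from the partition into single nodes. Apply Proposition 4, merge the selected sets, and repeat until only $V$ remains. There are fewer than $n$ steps, and their sequence does not depend on the patterns. By a union bound and Lemma 3, $V$ is programmable with probability at least $1-1/n$.

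On this event, take $a^\circ$ from (P2), and use (P1) to find $a'$ with $\tau^\mu(a')=\omega$ for all $\mu$. Then $Ka^\circ+a'$ satisfies (3) for large $K$. ∎

### Design of the weights

The proof of Proposition 4, given in Methods, has three steps.

First, we find a bipartite expander among the modules, with sides $X$ and $Y$. We use a density maximization in the style of Komlós and Szemerédi [12].

Second, we modify the Hebbian weights $2\sum_\mu\cos\varphi_e^\mu$ so that every module of $Y$ is exactly balanced. Removing the crosstalk by a pseudoinverse rule would in general bias the torques on $X$. We instead add the *mirror image* of the crosstalk about the target phase. The total field is then parallel to that phase, and the added weights contribute no mean torque and no mean stiffness.

Third, we balance $X$ by splitting $Y$ into batches. Each batch cancels, in expectation, the error left by the preceding one, and leaves a smaller error of its own. This use of fresh batches follows the golfing scheme of Gross [13].

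## Applications to network design

### Control through a subset of the couplings

Ref. [1] also raises the case in which only some couplings are accessible. Suppose that a network on $V$ has arbitrary symmetric couplings, and that only the edges of $G$ may be modified, by amounts of any sign and size.

*Under the hypotheses of Theorem 1(i), with probability at least $1-1/n$, every such network can be made to store the $p$ random patterns without changing its natural frequencies.*

Indeed, (P1) allows a different torque for each pattern, so the existing couplings can be compensated. A large multiple of the weights in (P2) then dominates their stiffness. Since (3) consists of linear equations and linear matrix inequalities, finding the modification is a convex feasibility problem.

### The wiring cost of a memory

By Theorem 1(ii), a graph of capacity at least $p$ has minimum degree at least $p$, and hence at least $np/2$ edges. Conversely, let $\ell=\lceil p(\log n)^C\rceil$ and $n\ge n_0$. In any $\ell$-edge-connected graph, the union of $\ell$ successively removed maximal forests is again $\ell$-edge-connected [14]. So every such graph contains a subgraph with at most $n\ell$ edges and capacity at least $p$. This subgraph can be chosen before the patterns are known.

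## Contribution and future directions

For random targets and signed weights, Theorem 1 answers the structural question of [1] up to logarithmic factors. Degree irregularity, diameter and spectral gap affect the capacity only within those factors once the minimum cut is fixed.

The result has limitations. We have not optimized $C$, and the lower bound is empty when $\lambda<(\log n)^C$. The construction uses competitive couplings and may use weights of very different sizes. Stability is local, and we do not bound basins of attraction or exclude other stable states.

Two questions remain. Is the capacity at least a constant multiple of $\lambda$ whenever $\lambda/\log n$ is large? And is (P1), for almost all patterns, equivalent to the existence of $p$ edge-disjoint spanning trees? The second is an analogue of a rigidity problem studied in [11].

## Methods

### Notation and probabilistic tools

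We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put $\Lambda=\log n$, with $n$ large. We use two abbreviations:

- $A\lesssim B$ means $A\le\Lambda^cB$;
- for a random variable $W$, the relation $W\prec B$ means $(\mathbb E|W|^q)^{1/q}\le(q\Lambda)^cB$ for all $q\ge2$.

Here $c$ denotes an absolute constant that may change from line to line. Neither $c$ nor the constants in $O(\cdot)$ depend on the exponent $C$, which is chosen last.

By Markov's inequality with $q=20\Lambda$, the relation $W\prec B$ implies $|W|\lesssim B$ outside an event of probability $n^{-20}$. The relation $\prec$ is preserved by taking the maximum of polynomially many variables. All dimensions and numbers of summands below are polynomial in $n$.

**(T1) Hypercontractivity.** Let $f$ be a trigonometric polynomial of total degree at most $d$ in independent uniform phases. Then
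$$
(\mathbb E|f|^q)^{1/q}\le(q-1)^{d/2}(\mathbb E|f|^2)^{1/2},\qquad q\ge2 .
$$
This is the tensorized form of Weissler's inequality for the Poisson kernel [15]. Minkowski's inequality extends it to vector-valued $f$.

**(T2) Matrix moment inequality.** Let $M_j$ be independent, mean-zero $d_1\times d_2$ matrices. Suppose that $\|\sum_j\mathbb EM_jM_j^*\|$ and $\|\sum_j\mathbb EM_j^*M_j\|$ are at most $\sigma^2$. Then, for $q\ge2$,
$$
\Big(\mathbb E\big\|\textstyle\sum_jM_j\big\|^q\Big)^{1/q}\le O\big(q+\log(d_1+d_2)\big)\Big(\sigma+\big(\mathbb E\max_j\|M_j\|^q\big)^{1/q}\Big).
$$
This is [16, Theorem A.1], after symmetrization and Hermitian dilation. In particular, $\|M_j\|\prec R$ for all $j$ implies $\|\sum_jM_j\|\prec\sigma+R$.

**(T3) Sums of rank-one matrices.** Let $f_j$ be independent vector-valued trigonometric polynomials of bounded degree. If $\mathbb E|f_j|^2\le R$ and $\|\sum_j\mathbb Ef_jf_j^*\|\le S$, then
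$$
\Big\|\sum_j(f_jf_j^*-\mathbb Ef_jf_j^*)\Big\|\prec\sqrt{RS}+R .
$$
This follows from (T2), because Cauchy–Schwarz and (T1) give $\mathbb E\,|f_j|^2|f_j^*v|^2\le O(R)\,\mathbb E|f_j^*v|^2$.

### Near-orthogonality of the patterns on a set of edges

Indices $\alpha,\beta,\gamma$ range over $\{\pm1,\dots,\pm p\}$. Every angle indexed by a pattern is extended by the rule $\varphi^{-\mu}=-\varphi^\mu$.

**Lemma 5.** *Fix $m$ edges, all oriented from some subset of $V$ to its complement. Let $Z$ be the $m\times2p$ matrix with entries $e^{\mathrm i\varphi_e^\alpha}$. Then*
$$
\|Z^*Z-mI\|\prec\sqrt{pm}+p .
$$
*If $m\ge2p$, then $Z$ almost surely has full column rank.*

*Proof.* The columns $z^1,\dots,z^p$ are independent. They satisfy $\mathbb Ez^\mu(z^\mu)^*=I$, because distinct edges give distinct characters of the torus. By (T3), $\|Z\|^2\prec m+p$.

Let $P,P'$ be disjoint sets of patterns, and let $Z_P$ consist of the columns with $|\alpha|\in P$. Condition on the patterns in $P$. Apply (T3) to the vectors $Z_P^*z^\nu$, $\nu\in P'$, with $R=2pm$ and $S=p\|Z_P\|^2$, and do the same for the conjugate columns. This gives $\|Z_P^*Z_{P'}\|^2\prec p(m+p)$.

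Classify pairs of distinct patterns by the first binary digit at which their indices differ. This writes the part of $Z^*Z$ with $|\alpha|\ne|\beta|$ as a sum of $O(\Lambda)$ block-diagonal matrices. Each block has the norm of some $Z_P^*Z_{P'}$. The remaining off-diagonal entries lie in $2\times2$ diagonal blocks and equal $\sum_ee^{\pm2\mathrm i\varphi_e^\mu}$, which is $\prec\sqrt m$ by (T1). This proves the estimate.

For the rank, set $\theta_i^\mu=(2\mu-1)t_i$, with $t$ chosen so that the numbers $e^{2\mathrm i(t_i-t_j)}$ are distinct over the given edges. After scaling rows and ordering columns, $Z$ is a Vandermonde matrix. So some maximal minor is a nonzero trigonometric polynomial. ∎

Call $z\in\mathbb C^{2p}$ *symmetric* if $z_{-\alpha}=\overline{z_\alpha}$. The matrix $Z$ maps symmetric vectors to real vectors, and $Z^*$ maps real vectors to symmetric ones. If $Z$ has full column rank, then $Z^*Z$ is therefore a bijection on symmetric vectors. Consequently, real weights can give the $p$ sums $\sum_ea_ee^{\mathrm i\varphi_e^\mu}$ arbitrary complex values.

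In particular, two modules joined by at least $2p$ links almost surely form a programmable system. **In the rest of the proof of Proposition 4, we assume that any two sets of the partition are joined by fewer than $2p$ edges.**

### Selection of the system

Contract each set of the partition to a node and discard loops. The resulting multigraph has minimum degree at least $\lambda$. A maximum cut gives a bipartite spanning subgraph of minimum degree at least $\lambda/2$. Keep exactly $d=\lfloor\lambda/2\rfloor$ edges at each node of its larger side. Put
$$
k=d/15,\qquad \varepsilon=\sqrt{p/k},\qquad\delta=\sqrt\varepsilon .
$$
Then $\varepsilon^2\le40\Lambda^{-C}$. By taking $C$ large, we can make $\delta$ smaller than any fixed negative power of $\Lambda$.

Let $s=1/\Lambda$. Choose an induced subgraph of this bipartite graph, with $\nu$ nodes and $m$ edges, that maximizes $m^{1-s}/\nu$. Its nodes and edges are the modules and links of our system. Edge counts are at most $n^2$, so their $s$-th powers are at most $e^2$. Comparison with the whole bipartite graph gives $m/\nu\ge d/(2e^2)\ge k$.

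If a node has degree $d'$, comparison with the subgraph obtained by deleting it gives
$$
1-d'/m\le(1-d'/m)^{1-s}\le1-1/\nu .
$$
So every degree is at least $m/\nu\ge k$.

Now split the nodes into two nonempty sets, with $m_1\le m_2$ internal edges and $m_0$ crossing edges. Maximality gives $m_1^{1-s}+m_2^{1-s}\le m^{1-s}$. Hence $2^sm_1+m_2\le m$, and so $m_0\ge sm_1/2$. The smaller of the two degree sums is $2m_1+m_0\le5m_0/s$. Thus the conductance $h$ is at least $s/5$. Cheeger's inequality [17] states that the normalized Laplacian has spectral gap at least $h^2/2$, which here is at least $1/(50\Lambda^2)$.

Let $Y$ be the set of selected modules from the larger side, and $X$ the set of the others. Orient all links from $X$ to $Y$. We use the following notation:

- $E_{xy}$ is the *bundle* of links between $x$ and $y$, of size $w_{xy}<2p$;
- $E_y$ is the set of links at $y$, of size $k_y\in[k,15k]$;
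- $x(e)$ is the module of $X$ at which the link $e$ starts;
- $D_x\ge k$ is the degree of $x$, and $D=\operatorname{diag}(D_x)$.

For $v\in\mathbb R^X$, put $|v|_D^2=\sum_xD_xv_x^2$, and call $v$ *centered* if $\sum_xD_xv_x=0$. Define the local mean $\langle v\rangle_y$ and the symmetric matrix $L_y$ by
$$
\langle v\rangle_y=\frac1{k_y}\sum_xw_{xy}v_x,\qquad v^{\mathsf T}L_yv=\sum_xw_{xy}\big(v_x-\langle v\rangle_y\big)^2 .
$$
Extending $v$ to $Y$ by these means and using the spectral gap, we obtain $\sum_yv^{\mathsf T}L_yv\ge|v|_D^2/(50\Lambda^2)$ for centered $v$.

Let $T=\lceil10\log_2n\rceil$, and assign the modules of $Y$ independently and uniformly to batches $Y_1,\dots,Y_T$. Put $L^{(t)}=\sum_{y\in Y_t}L_y$. The matrices $D^{-1/2}L_yD^{-1/2}$ are positive semidefinite, have norm at most $2\varepsilon^2$, and sum to at most $I$. By (T2), $D^{-1/2}L^{(t)}D^{-1/2}$ differs from its mean by $\prec\varepsilon$ in norm. We can therefore **fix** an assignment such that
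$$
|v|_D^2\lesssim v^{\mathsf T}L^{(t)}v\qquad\text{for all }t\text{ and all centered }v. \tag{4}
$$

We record two consequences. First, let $K_t=D^{-1/2}(D^{-1/2}L^{(t)}D^{-1/2})^\dagger D^{-1/2}$, where $\dagger$ denotes the pseudoinverse. This matrix is symmetric, and
$$
L^{(t)}K_tg=g\ \text{ for zero-sum }g,\qquad |K_tf|_D^2\lesssim|f|^2/k\ \text{ for all }f. \tag{5}
$$
Second, put $D_{t,x}=\sum_{y\in Y_t}w_{xy}$. Since $D_x\le2p|Y|$ and $\operatorname{tr}D\ge k|Y|$, applying (4) to the centered indicator of $x$ gives
$$
D_x/2\le D_x\big(1-D_x/\operatorname{tr}D\big)\lesssim L^{(t)}_{xx}\le D_{t,x}. \tag{6}
$$

All this notation extends column by column to arrays $u\in\mathbb R^{X\times p}$, whose rows we denote by $u_x$. We will also use
$$
\sum_xw_{xy}^2/k_y^2\le2\varepsilon^2. \tag{7}
$$

### The reflection rule

Choose a reference oscillator in each $y\in Y$, and let $-\psi_y^\mu$ be its phase in pattern $\mu$. For $e\in E_y$, write
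$$
\varphi_e^\mu=\eta_e^\mu+\psi_y^\mu .
$$
The family $\eta$ depends only on the phases in the modules of $X$ and on phase differences inside the modules of $Y$. Hence the $\psi_y^\mu$ are independent and uniform, even conditionally on $\eta$.

Let $Z_y$ be the matrix with entries $e^{\mathrm i\eta_e^\alpha}$, $e\in E_y$, and let $Z_{xy}$ consist of its rows in $E_{xy}$. These differ from the matrices of Lemma 5 only by column factors of modulus one. So with probability at least $1-n^{-10}$, for all $x$ and $y$,
$$
\|Z_y^*Z_y-k_yI\|\le\delta k,\qquad\|Z_{xy}\|^2\lesssim p. \tag{8}
$$
**From now on we fix $\eta$ satisfying (8).** Probabilities and expectations refer to the phases $\psi$.

Fix $y$ and a deterministic array $u\in\mathbb R^{X\times p}$. Write $Z=Z_y$ and $\xi_\alpha=e^{\mathrm i\psi_y^\alpha}$, so that $Z_{e\alpha}\xi_\alpha=e^{\mathrm i\varphi_e^\alpha}$. Define
$$
F_e^{\pm\mu}=\pm\big(u_{x(e)}^\mu-\langle u^\mu\rangle_y\big),\qquad N_{e\alpha}=-\mathrm iF_e^\alpha Z_{e\alpha},\qquad\Delta=Z^*(Z+N)-k_yI .
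$$
The columns of $F$ sum to zero, so **$\Delta$ has zero diagonal**. The weights on $E_y$ are
$$
a_y(u)=Z\xi+N\xi+r,\qquad r=Z(Z^*Z)^{-1}\rho,\qquad\rho_\alpha=\xi_\alpha^2\,\overline{(\Delta\xi)_\alpha}. \tag{9}
$$

The first two terms have the real entries $2\sum_\mu\cos\varphi_e^\mu$ and $2\sum_\mu F_e^\mu\sin\varphi_e^\mu$. Hence $\Delta\xi$ and $\rho$ are symmetric, and $r$ is real too. Write $a=a_y(u)$. Since $Z^*a=k_y\xi+\Delta\xi+\rho$, we have
$$
\sum_{e\in E_y}a_ee^{-\mathrm i\varphi_e^\mu}=k_y+2\operatorname{Re}\big(\overline{\xi_\mu}(\Delta\xi)_\mu\big). \tag{10}
$$
The right side is real. Thus **the torque on $y$ is exactly zero in every pattern**.

Call $u$ *admissible at $y$* if
$$
\max_{e,\mu}|F_e^\mu|\le1\quad\text{and}\quad\|N\|\le\delta\sqrt k .
$$
In that case (8) gives $\|\Delta\|\le5\delta k$.

**Lemma 6.** *For every $u$, the weights (9) satisfy*
$$
\mathbb E[a_e\cos\varphi_e^\mu]=1,\qquad\mathbb E[a_e\sin\varphi_e^\mu]=F_e^\mu. \tag{11}
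$$
*Suppose that $u$ is admissible at $y$. Then, for $f\in\mathbb R^{E_y\times p}$ and $\chi\in\{\sin,\cos\}$,*
$$
\operatorname{Var}\Big(\sum_{e,\mu}a_ef_e^\mu\chi(\varphi_e^\mu)\Big)\lesssim
\begin{cases}k|f|^2&\text{always},\\ p|f|^2&\text{if }f\text{ is supported on one bundle}.\end{cases} \tag{12}
$$
*Moreover, for every $\mu$ and $v\in\mathbb R^X$,*
$$
\frac1{k_y}\,\mathbb E\Big(\sum_ea_ev_{x(e)}\cos\varphi_e^\mu\Big)^2\le\big(1+O(\delta)\big)\sum_xw_{xy}v_x^2-\tfrac12v^{\mathsf T}L_yv. \tag{13}
$$

*Proof.* Let $f$ be supported on the set of rows $J$. Write $\sum_\mu f_e^\mu\chi(\varphi_e^\mu)=(\Phi\xi)_e$, where the deterministic matrix $\Phi$ is supported on $J$ and $|\Phi|\le|f|$. A subscript $J$ denotes restriction to these rows.

In a quadratic form in $\xi$, each nonconstant character arises from at most two ordered pairs of indices. Hence, for $M=Z$ or $M=N$,
$$
\operatorname{Var}\big((M\xi)^{\mathsf T}\Phi\xi\big)\le2|M^{\mathsf T}\Phi|^2\le2\|M_J\|^2|f|^2. \tag{14}
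$$

For the third term of (9), put $B=(Z(Z^*Z)^{-1})^{\mathsf T}\Phi$, so that $|B|\le2\|Z_J\|\,|f|/k$. Then
$$
r^{\mathsf T}\Phi\xi=\sum_{\alpha}\sum_{\gamma\ne\alpha}\sum_\beta\overline{\Delta_{\alpha\gamma}}\,B_{\alpha\beta}\;\xi_\alpha^2\,\overline{\xi_\gamma}\,\xi_\beta .
$$
The terms with $\beta=\gamma$ give the distinct nonconstant characters $\xi_\alpha^2$. By Cauchy–Schwarz, the coefficient they give to $\xi_\alpha^2$ is at most $|\Delta_{\alpha\cdot}|\,|B_{\alpha\cdot}|$ in modulus.

Now let $\beta\ne\gamma$. Because $\gamma\ne\alpha$, the character $\xi_\alpha^2\overline{\xi_\gamma}\xi_\beta$ depends on each of $\psi_y^{|\alpha|},\psi_y^{|\beta|},\psi_y^{|\gamma|}$, and on no other phase. So it is nonconstant, and at most $6^3$ such triples give the same character. Orthogonality of characters yields
$$
\mathbb E\,r^{\mathsf T}\Phi\xi=0,\qquad
\mathbb E|r^{\mathsf T}\Phi\xi|^2\le O(1)\sum_\alpha|\Delta_{\alpha\cdot}|^2|B_{\alpha\cdot}|^2\le O(1)\,\frac{\|\Delta\|^2}{k^2}\|Z_J\|^2|f|^2. \tag{15}
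$$

Thus $r$ does not contribute to the means in (11), and the other two terms give the stated values. Estimate (12) follows from (8), (14) and (15). For a bundle $J$ we use $\|N_J\|\le\|Z_J\|$, which holds because $F_e^\alpha$ is constant along a bundle and at most $1$ in modulus.

For (13), put $Q=\sum_ev_{x(e)}^2$ and $\sigma=\sum_ev_{x(e)}$. Then $k_yQ-\sigma^2=k_y\,v^{\mathsf T}L_yv$. The term $Z\xi$ contributes
$$
\operatorname{Re}\sum_\alpha m_\alpha\xi_\alpha\xi_\mu,\qquad\text{where}\quad m_\alpha=\sum_eZ_{e\alpha}Z_{e\mu}v_{x(e)} .
$$
Here $m_{-\mu}=\sigma$ and $|m|^2\le(k_y+\delta k)Q$. The characters $\xi_\alpha\xi_\mu$ with $\alpha\ne-\mu$, together with their conjugates, are all distinct. The variance of this contribution is therefore
$$
\tfrac12\big(|m|^2-\sigma^2\big)\le\tfrac12k_y\,v^{\mathsf T}L_yv+\tfrac12\delta kQ .
$$
By (14) and (15), the other two terms have standard deviation $O(\delta\sqrt{kQ})$, so they change the variance by $O(\delta kQ)$. Adding the squared mean $\sigma^2=k_yQ-k_y\,v^{\mathsf T}L_yv$ proves (13). ∎

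### Stability and error of one batch

Let $u$ be deterministic and admissible at every $y\in Y_t$. Let $a$ consist of the weights $a_y(u)$, $y\in Y_t$. By (11), its torques on $X$ form the array
$$
L^{(t)}u+g,\qquad g=\sum_{y\in Y_t}g[y],\qquad g[y]_x^\mu=\sum_{e\in E_{xy}}\big(a_e\sin\varphi_e^\mu-F_e^\mu\big).
$$
The arrays $g[y]$ are independent, have mean zero, and have zero column sums. Their entries are trigonometric polynomials of degree at most four.

**Lemma 7.** *With probability at least $1-n^{-10}$, both of the following hold.*

*(a) For every $\mu$, we have $v^{\mathsf T}H^\mu(a)v\ge|v|^2$ for all $v\in\mathbb R^{X\cup Y_t}$ whose restriction $v_X$ to $X$ is centered.*

*(b) We have $|g|\le n^3$. If $t<T$, then $u'=-2K_{t+1}g$ is admissible at every module of $Y_{t+1}$.*

*Proof of (a).* Fix $\mu$. Define $\kappa_y\in\mathbb R^X$ by $\kappa_{y,x}=\sum_{e\in E_{xy}}a_e\cos\varphi_e^\mu$. Put $d_x=\sum_{y\in Y_t}\kappa_{y,x}$ and $d_y=\sum_x\kappa_{y,x}$. By (10)–(12) and (T1),
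$$
|d_x-D_{t,x}|\prec\sqrt{pD_x}\le\varepsilon D_x,\qquad|d_y-k_y|\prec\delta k. \tag{16}
$$

Also $\mathbb E\kappa_{y,x}^2\lesssim pw_{xy}$, by (11), (12) and $w_{xy}<2p$. The independent vectors $f_y=D^{-1/2}\kappa_y/\sqrt{k_y}$ therefore satisfy $\mathbb E|f_y|^2\lesssim\varepsilon^2$. By (13), $\|\sum_y\mathbb Ef_yf_y^{\mathsf T}\|\le2$. So (T3) shows that $\sum_yf_yf_y^{\mathsf T}$ differs from its mean by $\prec\varepsilon$ in norm.

Combine this with (13) and (16). Outside an event of probability $n^{-15}$, we have $d_y\ge k/2$ for all $y\in Y_t$ and, simultaneously for all $v_X$,
$$
\sum_{y\in Y_t}\frac{(\kappa_y^{\mathsf T}v_X)^2}{d_y}\le\sum_xd_xv_x^2-\tfrac12v_X^{\mathsf T}L^{(t)}v_X+\Lambda^c\delta\,|v_X|_D^2\le2|v_X|_D^2. \tag{17}
$$
Completing the square gives
$$
v^{\mathsf T}H^\mu(a)v=\Big[\sum_xd_xv_x^2-\sum_y\frac{(\kappa_y^{\mathsf T}v_X)^2}{d_y}\Big]+\sum_yd_y\Big(v_y-\frac{\kappa_y^{\mathsf T}v_X}{d_y}\Big)^2 .
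$$
For centered $v_X$, (4) and (17) show that the bracket is $\gtrsim|v_X|_D^2\ge k|v_X|^2$. By (17) again, $\sum_yd_yv_y^2$ is at most twice the last sum plus $4|v_X|_D^2$. Hence $k|v|^2\lesssim v^{\mathsf T}H^\mu(a)v$. Since $k\ge\Lambda^C/40$, a union bound over $\mu$ proves (a).

*Proof of (b).* By independence and (12), for $f\in\mathbb R^{X\times p}$ and $z\in\mathbb R^p$,
$$
\mathbb E|g\cdot f|^2\lesssim k|f|_D^2,\qquad\mathbb E|g[y]_x\cdot z|^2\lesssim pw_{xy}|z|^2,\qquad\mathbb E|g_x\cdot z|^2\lesssim pD_x|z|^2. \tag{18}
$$
Here the dot denotes the sum of entrywise products. In particular $|g|\prec n^{5/2}$, which gives the first claim.

Now let $t<T$. We first show that
$$
\mathbb E|u'\cdot f|^2\lesssim|f|^2,\qquad\mathbb E|u'_x\cdot z|^2\lesssim\varepsilon^2|z|^2. \tag{19}
$$
The first bound follows from (5) and (18), because $u'\cdot f=-2g\cdot K_{t+1}f$. Together with (7), it gives $\mathbb E|\langle u'\rangle_{y'}\cdot z|^2\lesssim\varepsilon^2|z|^2$ for every $y'\in Y_{t+1}$. Row $x$ of the equation $L^{(t+1)}u'=-2g$ reads
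$$
u'_x=-\frac{2g_x}{D_{t+1,x}}+\sum_{y'\in Y_{t+1}}\frac{w_{xy'}}{D_{t+1,x}}\langle u'\rangle_{y'} .
$$
The sum is a convex combination, and (6) and (18) control the first term. This proves the second bound in (19). Both bounds extend to complex $f$ and $z$. By (T1),
$$
\max_{x,\mu}|u_x'^{\,\mu}|\prec\varepsilon. \tag{20}
$$

Fix $y'\in Y_{t+1}$, and define the $k_{y'}\times p$ matrix $M$ by $M_{e\mu}=(Z_{y'})_{e\mu}\,u_{x(e)}'^{\,\mu}$. The matrix $N$ associated with $u'$ at $y'$ satisfies
$$
\|N\|\le2\|M\|+2\|Z_{y'}\|\max_{x,\mu}|u_x'^{\,\mu}|. \tag{21}
$$
We bound $\|M\|$ by (T2). Write $M=\sum_{y\in Y_t}M[y]$, where $M[y]$ is defined in the same way from $u[y]=-2K_{t+1}g[y]$. These summands are independent and have mean zero.

For $z\in\mathbb C^p$, the second bound in (19), applied to each row, gives
$$
\mathbb E|Mz|^2\lesssim k\varepsilon^2|z|^2=p|z|^2 .
$$
For $v\in\mathbb C^{E_{y'}}$, let $v_{(x)}$ be its restriction to the bundle $E_{xy'}$. The first bound in (19) and then (8) give
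$$
\mathbb E|M^{\mathsf T}v|^2=\sum_{\mu=1}^p\mathbb E\Big|\sum_xu_x'^{\,\mu}\,\big(Z_{xy'}^{\mathsf T}v_{(x)}\big)_\mu\Big|^2\lesssim\sum_x\big|Z_{xy'}^{\mathsf T}v_{(x)}\big|^2\lesssim p|v|^2 .
$$
So (T2) applies with $\sigma^2\lesssim p$.

For a single summand, (8) gives $|M[y]z|^2\lesssim p\sum_\mu|z_\mu|^2\,|u[y]^\mu|^2$. By (5), (18) and (T1),
$$
|u[y]^\mu|^2\lesssim k^{-2}|g[y]^\mu|^2\prec p/k\le1 .
$$
Hence $\|M[y]\|\prec\sqrt p$, and (T2) gives $\|M\|\prec\sqrt p=\varepsilon\sqrt k$.

By (20) and (21), $\|N\|\prec\varepsilon\sqrt k$. Since $\Lambda^c\varepsilon\le\delta$, a union bound gives both admissibility conditions at every $y'\in Y_{t+1}$. The failure probabilities in (a) and (b) sum to at most $n^{-10}$. ∎

### Exact assignment of torques

**Lemma 8.** *With probability at least $1-n^{-10}$, the following holds for every $g\in\mathbb R^{X\times p}$ with zero column sums. There are weights $a'$ on the links of $Y_1$, with $|a'|\le n|g|$, whose torques equal $g$ on $X$ and vanish on $Y$.*

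*Proof.* For $y\in Y_1$, define the linear map $S_y$ by
$$
(S_yu)_e=\sum_\mu\big(u_{x(e)}^\mu-\langle u^\mu\rangle_y\big)\sin\varphi_e^\mu,\qquad e\in E_y .
$$
By (9), $a_y(u)-a_y(0)=2R_yS_yu$, where
$$
R_yv=v+Z_y(Z_y^*Z_y)^{-1}\Big(\xi_\alpha^2\,\overline{(Z_y^*v)_\alpha}\Big)_\alpha .
$$
The map $R_y$ is linear on $\mathbb R^{E_y}$, and (8) gives $\|R_y\|\le3$.

By (10), the weights $2R_yS_yu$ exert no torque on $y$. Their torques on $X$ are therefore $B_yu$, where $B_y=2S_y^{\mathsf T}R_yS_y$. By (11), $\mathbb EB_yu=L_yu$.

From (7) and (8) we get the deterministic bound $|S_yu|^2\lesssim p|u|^2\le\varepsilon^2|u|_D^2$. Orthogonality of the sines gives $\sum_y\mathbb E|S_yu|^2\le|u|_D^2$. The matrices $\widehat B_y=D^{-1/2}B_yD^{-1/2}$ thus satisfy
$$
\|\widehat B_y\|\lesssim\varepsilon^2,\qquad\sum_y\mathbb E|\widehat B_yu|^2+\sum_y\mathbb E|\widehat B_y^{\mathsf T}u|^2\lesssim\varepsilon^2|u|^2 .
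$$
By (T2), their sum differs from its mean by $\prec\varepsilon$ in norm.

Let $B=\sum_{y\in Y_1}B_y$. By (4), with the stated probability, $|u|_D^2\lesssim u\cdot Bu$ for all centered arrays $u$. So $B$ is injective from centered arrays to zero-sum arrays, and it is bijective because the dimensions agree. The solution of $Bu=g$ satisfies $|u|_D\lesssim|g|$. The corresponding weights satisfy $|a'|^2\lesssim n\varepsilon^2|g|^2$, so $|a'|\le n|g|$. ∎

### Completion of the proof of Proposition 4

Set $u^{(1)}=0$, which is admissible everywhere. For $t=1,\dots,T$, let $a^{(t)}$ be the weights (9) on the batch $Y_t$ with $u=u^{(t)}$. Let $g^{(t)}$ be their torque error and, for $t<T$, put $u^{(t+1)}=-2K_{t+1}g^{(t)}$.

The array $u^{(t)}$ depends only on earlier batches, so Lemma 7 applies conditionally at each step. Its constants depend only on admissibility and do not grow with $t$. Thus (8), the conclusion of Lemma 8 and all $T$ conclusions of Lemma 7 hold with probability at least $1-(T+2)n^{-10}\ge1-n^{-2}$. We work on this event.

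*Property (P2).* The weights $\sum_t2^{-t}a^{(t)}$ exert no torque on $Y$. With $g^{(0)}=0$, their torques on $X$ telescope:
$$
\sum_{t=1}^T2^{-t}\big(L^{(t)}u^{(t)}+g^{(t)}\big)=\sum_{t=1}^T2^{-t}\big(g^{(t)}-2g^{(t-1)}\big)=2^{-T}g^{(T)} .
$$
This array has norm at most $n^{-7}$. Lemma 8 cancels it exactly with weights $a'$ on the links of $Y_1$, where $|a'|\le n^{-6}$. These satisfy $\|H^\mu(a')\|\le2\sum_e|a'_e|\le2n^{-5}$.

Let $v\in\mathbb R^{X\cup Y}$ be nonconstant. Adding a constant does not change the stiffness forms, so assume that $v_X$ is centered. By Lemma 7(a), the weights $a=a'+\sum_t2^{-t}a^{(t)}$ satisfy
$$
v^{\mathsf T}H^\mu(a)v\ge\sum_{t=1}^T2^{-t}\,|v_{X\cup Y_t}|^2-2n^{-5}\,|v_{X\cup Y_1}|^2>0 .
$$

*Property (P1).* Each $Z_y$ has full column rank, so the links at $y$ can produce any prescribed torques on $y$. What remains to be produced is an array on $X$ with zero column sums, and Lemma 8 supplies it. This proves Proposition 4 and completes the proof of Theorem 1. ∎

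### Proof of Theorem 2

Take $r=\lceil e^{30\lambda}\rceil$ copies of $K_{\lambda,\lambda}$, called blocks. Join the right side of each block to the left side of the next by a perfect matching. Every cut either splits a block or contains a whole matching, so the edge connectivity is $\lambda$. The number of nodes is $n=2\lambda r$, so $\log n\le32\lambda$.

Put $\vartheta_i=\theta_i^1$. Put $\vartheta_i'=\theta_i^2-\pi$ on left nodes and $\vartheta_i'=\theta_i^2$ on right nodes. Call an interior block *bad* if $\vartheta_i$ and $\vartheta_i'$ lie within $1/10$ of zero at all $4\lambda$ nodes in or adjacent to it.

A block is bad with probability $(10\pi)^{-8\lambda}\ge e^{-28\lambda}$. These events are independent for the interior blocks in even positions. Hence some block is bad with probability tending to one. Fix a bad block.

We claim that there are Euclidean vectors $q_i$, zero outside the block and nonzero inside it, such that
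$$
|q_i-q_j|^2=\cos(\vartheta_i-\vartheta_j)\quad\text{on every edge }ij\text{ meeting the block}. \tag{22}
$$
Each node $i$ of the block has exactly one edge leaving the block. Let $\ell_i\ge0.98$ be the value required by (22) on that edge, and put
$$
\zeta_i=(\cos\vartheta_i-1,\ \sin\vartheta_i),\qquad s_i=\ell_i-1+\tfrac12|\zeta_i|^2 .
$$
Start from the vector $(1+s_i,\pm s_i,\pm\zeta_i)/\sqrt2$, with plus signs on the left side and minus signs on the right. Its squared length is below $0.6$. Append one coordinate used by node $i$ alone to obtain $q_i$ with $|q_i|^2=\ell_i$. This gives (22) on the edges leaving the block.

For $i,j$ on opposite sides of the block, $2q_i\cdot q_j=1+s_i+s_j-\zeta_i\cdot\zeta_j$. Therefore
$$
|q_i-q_j|^2=1-\tfrac12|\zeta_i-\zeta_j|^2=\cos(\vartheta_i-\vartheta_j),
$$
which proves the claim. Construct $q_i'$ from $\vartheta'$ in the same way.

Every edge joins a left node to a right node, so $\cos\varphi_{ij}^2=-\cos(\vartheta_i'-\vartheta_j')$. For any weights $a$, the following two sums therefore cancel term by term:
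$$
\sum_{ij\in E}a_{ij}\cos\varphi_{ij}^1\,|q_i'-q_j'|^2+\sum_{ij\in E}a_{ij}\cos\varphi_{ij}^2\,|q_i-q_j|^2=0 .
$$
The first is the sum of the form $H^1(a)$ over the coordinates of $q'$. The second is the sum of the form $H^2(a)$ over the coordinates of $q$. Both $q$ and $q'$ have a nonconstant coordinate, so (3) would make both sums positive. Hence no pair $(a,\omega)$ stores the two patterns. ∎
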